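\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Net}{\mathcal N}
\newcommand{\Set}{\mathcal S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\ev}{\operatorname{ev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{Four Local Rules Prove Every Identity Between\\ ReLU Networks Without Adding a Layer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two ReLU networks of a given depth compute the same function.
Two networks with at most $h$ hidden layers do so if and only if four explicit local rules transform one into the other, passing only through networks with at most $h$ hidden layers.
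This holds for every $h$ and for arbitrary widths, real weights and biases, with no genericity assumption.
A depth-preserving classification was previously known for one hidden layer.
Since two hidden layers compute every continuous piecewise linear function, we obtain a presentation of these functions by generators and relations of depth two.
One of our rules involves arbitrarily many variables, and we prove that this is unavoidable.
\end{abstract}

\section{Introduction}

ReLU networks that look unrelated can compute the same function, and the maximum supplies the most surprising examples.
Bakaev, Brunck, Hertrich, Stade, and Yehudayoff~\cite{BBHSY} computed the maximum of five numbers with two hidden layers, and computer searches reached twelve numbers~\cite{Ruess,WB}.
Myrisiotis~\cite{Myr} found a network for six numbers whose correctness follows from local cancellations on the triangles of a hexagon.
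Brunck, Hertrich, Rue\ss{}, Stade, and Yehudayoff~\cite{BHRSY} then proved that two hidden layers compute every continuous piecewise linear (CPWL) function; see also Zimmermann~\cite{Zim}.

This settles which functions can be computed at each depth.
We answer the companion question of which identities hold at each depth.
In particular, we ask whether a proof by local cancellations, as for the hexagon, always exists.

For one hidden layer the answer is known~\cite{PTS,Ram}.
Each gate bends along one hyperplane, so only gates with the same hyperplane can cancel.
A gate of the second layer bends along many pieces of hyperplanes, and each piece may cancel against different gates.
Zhang and B\"olcskei~\cite{ZB} proved that the axioms of {\L}ukasiewicz logic, with scalars adjoined, connect any two non-degenerate networks that agree on a cube.
Their derivations add and collapse layers, pass through objects that need not be networks, and come with no bound on the depth.
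We show that the identities of each depth can be proved at that depth.

\subsection{Our Results}

Write $\rho(g)$ for a gate that computes $\max(g,0)$, and fix a nonempty open convex domain $X\subseteq\R^n$.
In the following rules, $g,a,a_1,\ldots,a_k$ are networks, $k\ge0$, $\lambda>0$, $\alpha,\beta\in\R$, and $d$ is an affine function that is nonnegative on $X$.
\begin{align*}
\rho(\lambda g)&=\lambda\rho(g),\tag{scale}\\
\rho(g)-\rho(-g)&=g,\tag{flip}\\
\rho\bigl(-d-\rho(a_1)-\cdots-\rho(a_k)\bigr)&=0,\tag{delete}\\
\rho\bigl(g+\alpha\rho(a)+\beta\rho(-a)\bigr)&=\rho\bigl(g+\alpha\rho(a)\bigr)+\rho\bigl(g+\beta\rho(-a)\bigr)-\rho(g).\tag{split}
\end{align*}
The split rule is valid because, at each input, one of $\rho(a)$ and $\rho(-a)$ vanishes.
For $X=\R^n$ the function $d$ is a nonnegative constant, so every application of a rule can be checked by inspecting weights.

\begin{theorem}[restated as Theorem~\ref{thm:main}]
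\label{ithm:main}
Two networks with at most $h$ hidden layers compute the same function on $X$ if and only if the four rules transform one into the other through networks with at most $h$ hidden layers.
\end{theorem}

For example, write $y=\rho(y)-\rho(-y)$, split, and delete two gates:
\[
\rho(y-\rho(x))=\rho(\rho(y)-\rho(x))+\rho(-\rho(y)-\rho(x))-\rho(-\rho(x))=\rho(\rho(y)-\rho(x)).
\]
Doing the same with $x$ and $y$ exchanged and flipping once gives
$\rho(x)+\rho(y-\rho(x))=\rho(y)+\rho(x-\rho(y))$, which is the associativity of the maximum.
By Theorem~\ref{ithm:main}, such steps also turn the hexagon network of~\cite{Myr} into the six-input networks of~\cite{Ruess,WB,BHRSY} without ever creating a third hidden layer.

\begin{corollary}[restated as Corollary~\ref{cor:presentation}]
The space of CPWL functions on $\R^n$ is the space of networks with two hidden layers modulo the four rules.
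The rules flatten every deeper network to two hidden layers without exceeding its original depth.
\end{corollary}

The delete rule is a family of identities, one for each $k$.
No finite list can replace it.

\begin{theorem}[restated as Theorem~\ref{thm:infinite}]
\label{ithm:infinite}
For $n\ge2$, the identity $\rho(-\rho(x_1)-\cdots-\rho(x_n))=0$ cannot be derived within two hidden layers from the valid identities in fewer than $n$ real variables.
\end{theorem}

\subsection{Our Techniques}

We record a sum of gates $\sum c_j\rho(g_j)$ as the element $\sum c_j[g_j]$ of a group algebra, in which $[g][g']=[g+g']$.
The split rule becomes an ideal of this algebra.
The delete and flip rules remove a gate whose input is a sum of gates or the negative of such a sum.
So we must separate our element into a part with positive weights and a part with negative weights.

On a small region this is easy, since each $g_j$ has a fixed sign there.
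The obstruction to gluing these local separations lies in a finitely generated module.
We use the scale rule to replace $[g]-1$ by a truncation of $\log[g]$, which is additive in $g$ up to a high power of an ideal.
This makes the obstruction vanish to high order at every prime ideal, and primary decomposition then makes it vanish altogether.

Gluing leaves an error that cancels on every region.
The split rule does not see such cancellations directly, because it also treats sign patterns that no input realizes.
We show that under an impossible pattern some function acts as both positive and negative, and that this is enough to separate the error.

\subsection{Other Related Work}

Without a bound on the depth, the identities of ReLU networks with zero biases are those of vector lattices, which have a classical finite axiomatization; see Baker~\cite{Baker}.
By Theorem~\ref{ithm:infinite}, these axioms do not suffice within two hidden layers.
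Vla\v{c}i\'c and B\"olcskei~\cite{VB} showed that symmetries acting on a single layer account for the equivalences of tanh networks but not of ReLU networks.
Identifiability and hidden symmetries at fixed widths are studied in~\cite{PL,GLR}.
Gegenfurtner, Grillo, and Mont\'ufar~\cite{GGM} study the symmetries of networks with two hidden layers, and note the lack of a general description beyond one hidden layer.

Several of our tools have precedents.
The split rule is a case of the valuation property of support functions, which is central to~\cite{BBHSY,BHRSY}.
Dilations and the logarithm come from McMullen's polytope algebra~\cite{McM}, and a dilation removes the obstruction in the homological proof of~\cite{BHRSY}.
Chan, Clader, Klivans, and Ross~\cite{CCKR} use the group algebra of all piecewise linear functions to present piecewise exponential functions.

\subsection{Discussion}

The theorem of~\cite{BHRSY} says that gates of depth two generate the CPWL functions, and Theorem~\ref{ithm:main} gives all relations among these generators.
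Our proof does not use their theorem.
The rules change the widths, so we classify equivalent networks of a fixed depth and not those of a fixed architecture.
We obtain no bound on the length of a derivation or on its intermediate widths.

\subsection{Open Problems}

\paragraph{Size of derivations.}
How wide must the intermediate networks be, and can one additional layer shorten a derivation exponentially?

\paragraph{Integer weights.}
Our truncated logarithms divide by arbitrarily large primes.
Are the rules complete when all intermediate weights must be integers?

\paragraph{Inequalities.}
Is every nonnegative CPWL function a sum of gates of depth at most two with nonnegative coefficients?

\subsection*{AI Disclosure}

An AI system developed the proofs and wrote this paper.
The proofs rely on no computation and have not been formally verified.

\subsection{Paper Organization}

Section~\ref{sec:prelim} defines derivations and formal sums.
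Section~\ref{sec:local} treats sums that cancel on every region, and Section~\ref{sec:glue} carries out the gluing.
Section~\ref{sec:main} deduces the results stated above.

\section{Preliminaries}
\label{sec:prelim}

Let $V$ be the space of affine functions on $X$.
For a function $v$ put $v^+=\max(v,0)$ and $v^-=(-v)^+$.
We reserve $\rho$ for formal gates.

\begin{definition}[Networks and derivations]
Put $\Net_{-1}=\emptyset$ and $\Net_0=V$.
For $h\ge1$, let $\Net_h$ be the direct sum of $V$ and the real vector space with one basis symbol $\rho(g)$ for each $g\in\Net_{h-1}$.
Let $G_h$ be the space of functions on $X$ computed by members of $\Net_h$.

Let $\sim_0$ be equality.
For $h\ge1$, let $\sim_h$ be the smallest equivalence relation on $\Net_h$ that respects linear combinations, contains the four rules for $g\in\Net_{h-1}$ and $a,a_i\in\Net_{h-2}$, and satisfies $\rho(g)\sim_h\rho(g')$ whenever $g\sim_{h-1}g'$.
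\end{definition}

Thus $\Net_h$ consists of the networks with at most $h$ hidden layers, up to reordering gates and merging identical ones.
Skip connections are allowed, and the flip rule removes them without adding a layer.
By induction, $\Net_{h-1}\subseteq\Net_h$, and $u\sim_{h-1}v$ implies $u\sim_hv$.

A \emph{piece} of $v\in G_h$ is an affine function that agrees with $v$ on a nonempty open set.
There are finitely many pieces, and at every point $v$ agrees with one of them.
If $v$ is affine on a nonempty open set $O$, we write $v_O$ for its piece there.

From here to the end of Section~\ref{sec:glue}, fix $h\ge2$ and put
\[
G=G_{h-1},\qquad H=G_{h-2},\qquad P=\{a_1^++\cdots+a_k^+: k\ge0,\ a_i\in H\}.
\]
The set $P$ is closed under sums and positive scaling, and it generates $G$ as a group.
The group algebra $\Q[G]$ has the basis $[g]$, $g\in G$, with $[g][g']=[g+g']$ and $1=[0]$.
For a subgroup or submonoid $U$, the span $\Q[U]$ of its elements is a subring.

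\begin{definition}[Settled sums]
Let $J$ be the ideal of $\Q[G]$ generated by the products $([\alpha a^+]-1)([\beta a^-]-1)$ with $a\in H$ and $\alpha,\beta\in\R$.
The \emph{settled} sums are the members of the subspace
\[
\Set=\Q[P]+\Q[-P]+J.
\]
\end{definition}

For positive integers $N$ and $D$, write the truncated logarithm as
\[
\sum_{i=1}^D\frac{(-1)^{i-1}}{i}(z-1)^i=\sum_{i=1}^D\gamma_i(z^i-1),\qquad\gamma_i\in\Q.
\]
Differentiating at $z=1$ gives $\sum_ii\gamma_i=1$.
The \emph{filter} $\pi_{N,D}$ is the linear map on $\Q[G]$ with
\[
\pi_{N,D}[g]=\frac1N\sum_{i=1}^D\gamma_i\,[iNg].
\]

\begin{lemma}[Filters]
\label{lem:filter}
Let $U\subseteq G$ be a subgroup, and let $I$ be the ideal of $\Q[U]$ generated by all $[u]-1$ with $u\in U$.
If $Nv_i\in U$ for all $i$, and $\sum t_iv_i=0$ with integers $t_i$, then $\pi_{N,D}\sum t_i([v_i]-1)\in I^D$.
\end{lemma}

\begin{proof}
In $\Q[U]/I^D$ the logarithm is a finite series that turns products in $1+I$ into sums.
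The given element equals $\frac1N\sum t_i\log[Nv_i]=\frac1N\log[0]=0$ there.
\end{proof}

\begin{lemma}[Vanishing at all primes]
\label{lem:primes}
Let $M$ be a finitely generated module over a Noetherian ring.
For all sufficiently large $D$, the only $m\in M$ whose image lies in $\fp^DM_\fp$ for every prime ideal $\fp$ is $m=0$.
\end{lemma}

\begin{proof}
By primary decomposition~\cite[Chapter~3]{Eis}, there are finitely many submodules $M_i$ with intersection zero, and primes $\fp_i$, such that a power of $\fp_i$ annihilates $M/M_i$ and $M/M_i$ embeds in its localization at $\fp_i$.
If $D$ is at least all these exponents, then $m$ lies in every $M_i$.
\end{proof}

\section{Sums That Cancel on Every Region}
\label{sec:local}

Let $\Gamma\subseteq G$ be a finitely generated subgroup.
A \emph{region} of $\Gamma$ is a nonempty open set $O\subseteq X$ on which every member of $\Gamma$ is affine.
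Let $I_O$ be the ideal of $\Q[\Gamma]$ generated by the elements $[v]-1$ for which $v\in\Gamma$ vanishes on $O$.
It is determined by the pieces of the generators on $O$, so there are only finitely many such ideals.

\begin{proposition}
\label{prop:local}
For every finitely generated $\Gamma\subseteq G$ there is $D$ such that $\bigcap_OI_O^D\subseteq\Set$, where $O$ ranges over the regions of $\Gamma$.
\end{proposition}

Since $\Set$ need not be an ideal, we work with
\[
\fa=\bigl\{\Xi\in\Q[G]:\text{for every finitely generated }\Gamma\subseteq G\text{ there is }k\ge1\text{ with }\Xi^k\,\Q[\Gamma]\subseteq\Set\bigr\}.
\]
This is an ideal.
Indeed, given $\Xi_1,\Xi_2\in\fa$ and $\Theta_1,\Theta_2\in\Q[G]$, enlarge $\Gamma$ until $\Q[\Gamma]$ contains all four, and expand a high power of $\Theta_1\Xi_1+\Theta_2\Xi_2$.
It is radical by definition, so it is the intersection of the prime ideals that contain it.
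We first show that it contains the products describing impossible sign patterns.

\begin{lemma}[Impossible patterns]
\label{lem:impossible}
Let $a_1,\ldots,a_r\in H$ with $r\ge1$, and suppose that $\sum\lambda_ia_i\in-P$ for some $\lambda_i>0$.
Then $\Xi=\prod_{i=1}^r([a_i^+]-1)$ lies in $\fa$.
\end{lemma}

\begin{proof}
Let $J'$ be the ideal generated by $J$ and all $[\beta a_i^-]-1$ with $\beta\in\R$.
Then $\Xi J'\subseteq J$.
We compute in $A=\Q[G]/J'$.
Let $A^+$ and $A^-$ be the images of $\Q[P]$ and $\Q[-P]$, and put $A^0=A^+\cap A^-$.
All three are subrings.
For $b\in H$, the generators of $J$ give
\begin{equation}\label{eq:split}
[b]=[b^+]+[-b^-]-1.
\end{equation}
They also allow us to drop a factor $[\beta b^-]$ next to $[b^+]-1$, and a factor $[\alpha b^+]$ next to $[-b^-]-1$.

\emph{Elements of both signs.}
In $A$ we have $[\lambda a_i]=[\lambda a_i^+]$ for all real $\lambda$, so $[a_i]\in A^+$ and $[-a_i]\in A^-$.
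By hypothesis, $-a_i$ is a member of $P$ plus a positive combination of the other $a_j$.
Hence also $[-a_i]\in A^+$ and $[a_i]\in A^-$.
So $[\pm a_i]\in A^0$.
Put $w=a_1$.

\emph{Removing one gate.}
Let $A^*$ be the span of the products $\theta[b]$ with $\theta\in A^0$ and $b\in H$.
It is a subring, and $A^*\subseteq A^++A^-$ by~\eqref{eq:split}.
We claim that
\begin{equation}\label{eq:remove}
(1-[w])\,[\pm b^+]\in A^*\qquad\text{for every }b\in H.
\end{equation}
Put $c=b+w$ and
\[
e=[w]([b^+]-1)-([c^+]-1)\in A^+,\qquad e'=[w]([-b^-]-1)-([-c^-]-1)\in A^-.
\]
By~\eqref{eq:split}, $e+e'=[w]([b]-1)-([c]-1)=1-[w]$.
This lies in $A^0$, so $e,e'\in A^0$.
Moreover,
\begin{align*}
e[-b]&=[w]\bigl([-c^+]-[-b^+]\bigr)\in A^-,\\
e'[b]&=[w]([-b^-]-1)[-b^-]-[-w]([-c^-]-1)[-c^-]\in A^-.
\end{align*}
By~\eqref{eq:split} we have $[b^-]=[-b]-[-b^+]+1$ and $[b^+]=[b]-[-b^-]+1$.
It follows that $e[b^-]$ and $e'[b^+]$ lie in $A^-$.
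They also lie in $A^+$, and therefore
\[
(1-[w])[b^+]=\bigl(e[b^-]\bigr)[b]+e'[b^+]\in A^*.
\]
Applying this to $-b$ and using $[-b^+]=[-b]-[b^-]+1$ gives the other sign in~\eqref{eq:remove}.

\emph{Removing all gates.}
A finitely generated $\Gamma$ lies in a group generated by $b_1^+,\ldots,b_q^+$ with $b_i\in H$.
Each $g\in\Gamma$ is then a sum of $q$ terms $\pm(t_ib_i)^+$ with $t_i\ge0$.
By~\eqref{eq:remove}, $(1-[w])^q[g]\in A^*$.
In $A$, the element $\Xi$ is $1-[w]$ times a member of $A^0$.
Hence $\Xi^q[g]\equiv\Theta_++\Theta_-\pmod{J'}$ for some $\Theta_\pm\in\Q[\pm P]$.

Put $p=\sum a_i^+$, so that $\Xi=[p]\,\Xi'$ with $\Xi'=\prod(1-[-a_i^+])\in\Q[-P]$.
Since $[p]\in A^-$, there is $\Theta'\in\Q[-P]$ with $\Theta'\equiv[p]\Theta_-\pmod{J'}$.
Both $\Xi J'$ and $\Xi'J'$ lie in $J$, so
\[
\Xi^{q+1}[g]\equiv\Xi\,\Theta_++\Xi'\Theta'\pmod J.
\]
The right side lies in $\Q[P]+\Q[-P]$, and $q$ does not depend on $g$.
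\end{proof}

\begin{lemma}[Every prime selects a region]
\label{lem:region}
Let $\fq\supseteq\fa$ be a prime ideal of $\Q[G]$, and let $\Gamma\subseteq G$ be finitely generated.
Then $I_O\subseteq\fq$ for some region $O$ of $\Gamma$.
\end{lemma}

\begin{proof}
Let $K$ be the real subspace of those $v\in G$ with $[\lambda v]-1\in\fq$ for all $\lambda\in\R$.
It suffices to find a region $O$ with $v-v_O\in K$ for every $v\in\Gamma$.

\emph{An order.}
Let $T$ consist of the $a\in H$ with $a^+\notin K$, together with the nonzero nonnegative functions in $H$.
It is closed under positive scaling.
Suppose that a nonempty sum of members of $T$ is zero.
Then it has terms $a_1,\ldots,a_r$ of the first kind, with $r\ge1$ and $\sum a_i\in-P$.
Choose $\alpha_i>0$ with $[\alpha_ia_i^+]-1\notin\fq$.
Lemma~\ref{lem:impossible}, applied to the functions $\alpha_ia_i$, puts the product of these elements in the prime $\fq$, a contradiction.

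So $T$ lies in a convex cone that avoids $0$.
By Zorn's lemma there is a maximal such cone in $H$, and it is the set of positive elements of a total order $\prec$ compatible with the vector space structure.
Write $\langle a\rangle$ for the larger of $a$ and $0$ in this order.
If $a\preceq0$, then $a\notin T$, so $a^+\in K$.
Applying this also to $-a$ gives
\begin{equation}\label{eq:top}
a^+-\langle a\rangle\in K\qquad(a\in H).
\end{equation}

\emph{Lower layers.}
Let $K_0$ consist of the $v\in H$ such that every element between $0$ and $v$ in the order, inclusive, lies in $K$.
It is a subspace of $K$, and it contains every element between $0$ and one of its members.
We claim that, if $h\ge3$,
\begin{equation}\label{eq:lower}
w^+-\langle w\rangle\in K_0\qquad(w\in G_{h-3}).
\end{equation}
Both $w^+$ and $w^-$ lie in $H$ and are $\succeq0$, and $w^+-\langle w\rangle$ is the smaller of the two.
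Let $u\in H$ lie between $0$ and this element.
Reduce the identity of functions
\[
(w^++w^--u)^+-(w^+-u)^+-(w^--u)^++(-u)^+=0
\]
modulo $K$ by~\eqref{eq:top}.
Its first three arguments are $\succeq0$ and the last is $\preceq0$, so its left side reduces to $u$.
Hence $u\in K$, which proves~\eqref{eq:lower}.

\emph{The region.}
Define a linear map $w\mapsto\overline w$ from networks to $V$ recursively, as the identity on $V$ and by $\overline{\rho(w)}=\langle\overline w\rangle$.
For $w\in\Net_{h-2}$, viewed as a function, $\langle w\rangle-\langle\overline w\rangle$ lies between $0$ and $w-\overline w$.
Induction on the depth with~\eqref{eq:lower} therefore gives $w-\overline w\in K_0$ for $w\in\Net_{h-2}$.
One more step with~\eqref{eq:top} gives $v-\overline v\in K$ for $v\in\Net_{h-1}$.

Finitely many affine functions $\ell_i\succ0$ are always positive at a common point of $X$.
Otherwise, by the theorem of the alternative~\cite[Theorem~21.1]{Roc}, some combination $\sum\lambda_i\ell_i$ with $\lambda_i\ge0$, not all zero, is nonpositive on $X$.
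Its negative then lies in $T\cup\{0\}$, although the combination is $\succ0$.

Now choose networks in $\Net_{h-1}$ for the generators of $\Gamma$.
There is a nonempty open set $O$ on which $\overline w$ has the sign prescribed by $\prec$, for each of the finitely many gate inputs $w$ in these networks.
By induction, each of these networks $v$ agrees with $\overline v$ on $O$.
So $O$ is a region of $\Gamma$, and $v-v_O\in K$ holds for the generators and hence on all of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $Z=\bigcap_OI_O$.
By Lemma~\ref{lem:region}, $Z$ lies in every prime containing $\fa$, so $Z\subseteq\fa$.
The ring $\Q[\Gamma]$ is Noetherian, so $Z$ is finitely generated, and the definition of $\fa$ gives $Z^k\subseteq\Set$ for some $k$.
Take $D$ from Lemma~\ref{lem:primes} for $M=\Q[\Gamma]/Z^k$, and let $\Theta\in\bigcap_OI_O^D$.
If a prime $\fp$ of $\Q[\Gamma]$ does not contain $Z$, then $M_\fp=0$.
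Otherwise $\fp$ contains one of the finitely many $I_O$, and $\Theta\in\fp^D$.
Hence $\Theta\in Z^k\subseteq\Set$.
\end{proof}

\section{Separating the Positive and Negative Parts}
\label{sec:glue}

This section shows that every identity among gates becomes settled after a filter is applied.

\begin{proposition}
\label{prop:glue}
Let $g_1,\ldots,g_m\in G$ and $c_j\in\{1,-1\}$, and suppose that $f=\sum c_jg_j^+$ lies in $G$.
Put $\Phi=\sum c_j([g_j]-1)$.
Then $\pi\Phi\in\Set$ for some filter $\pi$.
\end{proposition}

\begin{proof}
\emph{Finite data.}
Choose a finite set $\mathcal U\subseteq H$ such that $f$ and all $g_j$ are integer combinations of the functions $u^+$ with $u\in\mathcal U$.
Let $\mathcal W_0$ consist of the functions $\pm(u-\ell)$, where $u\in\mathcal U$ and $\ell$ is zero or a piece of $u$.
Let $L=-L$ be a finite set of nonzero affine functions that contains, for each function in $\mathcal W_0\cup\{g_1,\ldots,g_m\}$, its nonzero pieces and the differences of its distinct pieces.
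Put $\mathcal W=\mathcal W_0\cup L\cup\{0\}$.
Then $\mathcal W=-\mathcal W$, and $w-\ell\in\mathcal W$ whenever $\ell$ is a piece of $w\in\mathcal W$.

Let $P_0\subseteq P$ be the monoid and $\Gamma$ the group generated by the functions $w^+$, $w\in\mathcal W$.
The group $\Gamma$ contains $\mathcal W$, $f$ and all $g_j$, and the ring $R=\Q[P_0]$ is Noetherian.
A \emph{chamber} is a component of the set of points of $X$ at which no member of $L$ vanishes.
On a chamber, each $w\in\mathcal W$ and each $g_j$ agrees with one member of $L\cup\{0\}$, because its pieces cannot meet there.
In particular it has constant sign.
So every chamber $C$ is a region of $\Gamma$.
Every region meets a chamber, so every $I_O$ equals some $I_C$.

Take $D$ from Proposition~\ref{prop:local}.
Write $\mathbb ZS$ and $\Q S$ for the integer and rational spans of $S\subseteq L$.
Since $\mathbb ZS$ has finite index in $\mathbb ZL\cap\Q S$, there is a positive integer $N$ with
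\begin{equation}\label{eq:index}
N(\mathbb ZL\cap\Q S)\subseteq\mathbb ZS\qquad\text{for every }S\subseteq L.
\end{equation}

\emph{Local positive parts.}
For a chamber $C$, let $\mathrm{pos}(C)$ be the set of indices $j$ with $g_j>0$ on $C$, and put
\[
r^C=f-\sum_{j\in\mathrm{pos}(C)}c_jg_j,\qquad
\Phi^C=\sum_{j\in\mathrm{pos}(C)}c_j([g_j]-1)+([r^C]-1).
\]
The function $r^C$ vanishes on $C$.
We claim that, for all sufficiently large $E$ and $\pi=\pi_{N,E}$, there is $\Phi_+\in R$ with
\begin{equation}\label{eq:glue}
\Phi_+\equiv\pi\Phi^C\pmod{I_C^D}\qquad\text{for every chamber }C.
\end{equation}

\emph{The obstruction.}
Let $B_C$ be the subring of $\Q[\Gamma]/I_C^D$ generated by $R$ and the elements $[v]$ for which $v\in\Gamma$ vanishes on $C$.
These $v$ form a finitely generated group, and $([v]-1)^D=0$ in the quotient.
So the $[v]$ span a finite-dimensional space, and $B_C$ is a finitely generated $R$-module.
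If $j\in\mathrm{pos}(C)$ and $\ell=(g_j)_C$, then $g_j-\ell^+$ vanishes on $C$, so $[g_j]\in B_C$.
Hence $\pi\Phi^C\in B_C$.

Let $M$ be the quotient of $\prod_CB_C$ by the diagonal image of $R$.
Claim~\eqref{eq:glue} says that $(\pi\Phi^C)_C$ is zero in $M$.
The module $M$ does not depend on $E$.
By Lemma~\ref{lem:primes}, it suffices to show that this element lies in $\fp^EM_\fp$ for every prime $\fp$ of $R$.

\emph{Units at a prime.}
Fix $\fp$, and call $C$ \emph{relevant} if $(B_C)_\fp\ne0$.
If no chamber is relevant, then $M_\fp=0$, so assume that some chamber is.
We regard $R_\fp$ and $\Q[\Gamma]$ as subrings of the domain $\Q[\Gamma]_\fp$, in which the members of $R\setminus\fp$ are inverted.
Let $U\subseteq\Gamma$ be the group generated by the $p\in P_0$ with $[p]-1\in\fp$.
Then
\begin{equation}\label{eq:units}
[u]\in1+\fp R_\fp\qquad(u\in U).
\end{equation}

Let $C$ be relevant.
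If $p\in P_0$ vanishes on $C$, then $([p]-1)^D$ annihilates $B_C$, so $[p]-1\in\fp$.
This implies
\begin{equation}\label{eq:piece}
v-v_C\in U\qquad(v\in\Gamma).
\end{equation}
Indeed, it suffices to take $v=w^+$ with $w\in\mathcal W$.
If $w\le0$ on $C$, then $w^+$ vanishes on $C$.
Otherwise $w^+-w_C=w^-+(w-w_C)^+-(w-w_C)^-$, and all three terms are members of $P_0$ that vanish on $C$.
For $j\in\mathrm{pos}(C)$ and $\ell=(g_j)_C$, applying~\eqref{eq:piece} to $g_j-\ell^+$ gives $g_j-\ell^+\in U$, and hence $[g_j]\in R_\fp$.

Let $S$ be the set of $\ell\in L$ for which $[\ell^+]-1$ and $[\ell^-]-1$ both lie in $\fp$, and put $W=\Q S$.
We have $S\subseteq U$, and $v_C\in\mathbb ZL$ for $v\in\Gamma$.
So~\eqref{eq:index} and~\eqref{eq:piece} give
\begin{equation}\label{eq:small}
Nv\in U\qquad\text{whenever }v\in\Gamma\text{ and }v_C\in W.
\end{equation}

\emph{Comparing relevant chambers.}
Every $\ell\in L\setminus S$ has the same sign on all relevant chambers: if, say, $[\ell^+]-1\notin\fp$, then $\ell^+$ vanishes on none of them.
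Join points of two relevant chambers by a segment.
No member of $L\setminus W$ vanishes on it, and all but finitely many of its points lie in chambers.
Consecutive pieces of $g_j$ along the segment agree at a point of the segment, and their difference lies in $L\cup\{0\}$, so it lies in $W$.
Thus these pieces lie either all in $W$ or all in $L\setminus W$.
In the second case $g_j$ has no zero on the segment.
It follows that
\[
\mathrm{pos}(\fp)=\{j\in\mathrm{pos}(C):(g_j)_C\notin W\}
\]
is the same set for every relevant $C$.
Put
\[
r=f-\sum_{j\in\mathrm{pos}(\fp)}c_jg_j,\qquad
\Psi=\sum_{j\in\mathrm{pos}(\fp)}c_j([g_j]-1)+([r]-1).
\]

For a relevant $C$, with both sums taken over $j\in\mathrm{pos}(C)\setminus\mathrm{pos}(\fp)$, we have
\[
\Phi^C-\Psi=\sum_jc_j([g_j]-1)+([r^C]-1)-([r]-1),\qquad \sum_jc_jg_j+r^C-r=0.
\]
The pieces on $C$ of these $g_j$ and of $r^C$ lie in $W$, and hence so does that of $r$.
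By~\eqref{eq:small}, Lemma~\ref{lem:filter} and~\eqref{eq:units},
\[
\pi\Phi^C-\pi\Psi\in\fp^ER_\fp.
\]
Also $\pi\Psi\in R_\fp$, since it is a polynomial in $[Nr]$ and the $[g_j]$ with $j\in\mathrm{pos}(\fp)$.
By exactness of localization, $(B_C)_\fp$ is a submodule of $(\Q[\Gamma]/I_C^D)_\fp$, so these relations hold in $(B_C)_\fp$.
Thus $(\pi\Phi^C)_C$ differs from the diagonal image of $\pi\Psi$ by a member of $\fp^E\prod_C(B_C)_\fp$.
This proves~\eqref{eq:glue}.

\emph{Cancellation.}
The same finite data serve for the functions $-g_j$, with $f$ replaced by $\sum c_jg_j^-=f-\sum c_jg_j\in\Gamma$.
Take $E\ge D$ large enough for both cases.
Apply~\eqref{eq:glue} to the $-g_j$, and then apply the automorphism $[v]\mapsto[-v]$, which preserves each $I_C$ and commutes with $\pi$.
This gives $\Phi_-\in\Q[-P_0]$ with $\Phi_-\equiv\pi\widetilde\Phi^C\pmod{I_C^D}$ for every $C$, where
\[
\widetilde\Phi^C=\sum_{g_j<0\text{ on }C}c_j([g_j]-1)+([\tilde r^C]-1),\qquad
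\tilde r^C=\sum_{g_j\ge0\text{ on }C}c_jg_j-f.
\]
Now
\[
\Phi-\Phi^C-\widetilde\Phi^C=\sum_{g_j=0\text{ on }C}c_j([g_j]-1)-([r^C]-1)-([\tilde r^C]-1).
\]
All functions on the right vanish on $C$, and $\sum_{g_j=0\text{ on }C}c_jg_j=r^C+\tilde r^C$.
By Lemma~\ref{lem:filter}, $\pi$ maps this element into $I_C^E\subseteq I_C^D$.
So $\pi\Phi-\Phi_+-\Phi_-$ lies in $I_C^D$ for every $C$, and it is settled by Proposition~\ref{prop:local}.
Hence $\pi\Phi$ is settled.
\end{proof}

\section{Completeness of the Four Rules}
\label{sec:main}

\begin{theorem}[restatement of Theorem~\ref{ithm:main}]
\label{thm:main}
Let $h\ge0$.
Two networks $u,v\in\Net_h$ compute the same function on $X$ if and only if $u\sim_hv$.
\end{theorem}

\begin{proof}
The rules preserve the computed function.
For the converse we show, by induction on $h$, that every $u\in\Net_h$ computing zero satisfies $u\sim_h0$.
The case $h=0$ is trivial.

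Let $h=1$.
The delete and flip rules remove every gate whose input does not change sign on $X$.
The scale and flip rules merge gates with the same zero hyperplane.
So $u\sim_1\ell_0+\sum c_i\rho(\ell_i)$, where the hyperplanes $\ell_i=0$ are distinct and meet $X$.
Differentiability at a point of $X$ that lies only on the $i$th hyperplane gives $c_i=0$, and then $\ell_0=0$.

Let $h\ge2$, and let $F$ be the vector space $\Net_h/{\sim_h}$.
By induction, the classes in $F$ of $g\in\Net_{h-1}$ and of $\rho(g)$ depend only on the function that $g$ computes.
So there are a linear map $\iota\colon G\to F$ that sends a function to the class of any network in $\Net_{h-1}$ computing it, and a $\Q$-linear map $\ev\colon\Q[G]\to F$ with $\ev[g]=\rho(g)$.

The split rule says that $\ev$ vanishes on $J$.
For $p\in P$, the delete and flip rules give $\ev[-p]=0$ and $\ev[p]=\iota(p)$.
Hence $\ev(\Set)\subseteq\iota(G)$.
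The scale rule and $\sum i\gamma_i=1$ give $\ev\circ\pi=\ev$ for every filter $\pi$.

By scaling, $u\sim_h\ell+\sum c_j\rho(g_j)$ with $\ell\in V$ and $c_j\in\{1,-1\}$.
Since $u$ computes zero, $\sum c_jg_j^+=-\ell\in G$.
Take $\Phi$ and $\pi$ from Proposition~\ref{prop:glue}.
The class of $u$ is
\[
\iota(\ell)+\ev(\Phi)=\iota(\ell)+\ev(\pi\Phi)\in\iota(G).
\]
If this class is $\iota(g)$, then $g$ is the function computed by $u$.
So $g=0$ and $u\sim_h0$.
\end{proof}

\begin{corollary}
\label{cor:presentation}
Let $X=\R^n$.
Evaluation is an isomorphism from $\Net_2/{\sim_2}$ onto the space of CPWL functions on $\R^n$.
For $h\ge2$ and $u\in\Net_h$, there is $v\in\Net_2$ with $u\sim_hv$, and $v$ is unique up to $\sim_2$.
\end{corollary}

\begin{proof}
Every CPWL function on $\R^n$ is computed by a member of $\Net_2$~\cite[Theorem~1]{BHRSY}.
Now apply Theorem~\ref{thm:main} at the depths $2$ and $h$.
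\end{proof}

Finally we show that identities in boundedly many variables cannot suffice.
An \emph{identity in $r$ variables} is a network $e$ that computes zero on $\R^r$.
A \emph{two-layer instance} arises from an identity $e\in\Net_2$ by substituting networks on $\R^n$ for its variables, where a variable that occurs inside $i$ nested gates receives a member of $\Net_{2-i}$.
Let $\mathcal D_r\subseteq\Net_2$ be spanned by the two-layer instances of identities in at most $r$ variables, and by all differences $\rho(g)-\rho(g')$ for which $g,g'\in\Net_1$ compute the same function.
A derivation from such identities within two hidden layers changes a network by a member of $\mathcal D_r$.

\begin{theorem}[restatement of Theorem~\ref{ithm:infinite}]
\label{thm:infinite}
For $n\ge2$, the network $\rho(-\rho(x_1)-\cdots-\rho(x_n))$ does not lie in $\mathcal D_{n-1}$.
\end{theorem}

\begin{proof}
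\emph{An invariant.}
For $s\in\{1,-1\}^n$, the \emph{$s$-sign} of an affine function is its sign at the point $(s_1\varepsilon,s_2\varepsilon^2,\ldots,s_n\varepsilon^n)$ for small $\varepsilon>0$.
It is determined by the first nonzero coefficient, beginning with the constant term, and it is zero only for the zero function.
The first nonzero coordinates of the vectors in a proper subspace of $\R^n$ occupy fewer than $n$ positions.
So if the linear parts of some affine functions span a proper subspace, then some $s_i$ affects none of their $s$-signs.
The alternating sum $\sum_ss_1\cdots s_n(\cdot)$ annihilates every quantity that depends only on these signs.

For $g\in\Net_1$, let $g^s$ arise by replacing each gate $\rho(\ell)$ by $\ell$ if the $s$-sign of $\ell$ is positive, and by $0$ otherwise.
This is the piece of $g$ at the point above, so it depends only on the function computed by $g$.
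Define a linear map from $\Net_2$ to functions by
\[
\Lambda(V)=0,\qquad\Lambda(\rho(g))=\sum_ss_1\cdots s_n\,|g^s|.
\]
It vanishes on $\Net_1$ and on the differences $\rho(g)-\rho(g')$ above.
On the network in the statement it equals $\sum_ss_1\cdots s_n\bigl|\sum_{i:s_i=1}x_i\bigr|$.
This is nonzero, because exactly one term bends along $x_1+\cdots+x_n=0$.

\emph{Instances.}
It remains to show that $\Lambda$ vanishes on every two-layer instance of an identity $e$ in fewer than $n$ variables.
A variable that occurs inside no gate has coefficient zero in $e$.
Write $y$ for the variables that occur inside two nested gates, and $t$ for the other variables that occur inside a gate.
Then
\[
e=\ell(y,t)+\sum_jc_j\,\rho\bigl(b_j(y)+\tau_j(t)\bigr),
\]
where $\ell$ is affine, $b_j$ has at most one hidden layer, and $\tau_j$ is linear.

Let $C$ be a nonempty open set of values of $y$ on which every gate input in the $b_j$ has constant sign.
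For $y\in C$ and arbitrary $t$, the network $e$ has one hidden layer.
If $\tau_j\ne0$, then the hyperplane $(b_j)_C(y)+\tau_j(t)=0$ meets this domain, and no gate with $\tau_i=0$ bends along it.
Since $e$ computes zero, the bends along each such hyperplane cancel.
Hence
\begin{equation}\label{eq:bends}
\sum_{j:\tau_j\ne0}c_j\,\bigl|(b_j)_C(y)+\tau_j(t)\bigr|=0\qquad\text{for all real }y\text{ and }t.
\end{equation}

In the instance, the $y$ are affine functions, the $t$ lie in $\Net_1$, and $\Lambda(\ell(y,t))=0$.
For each $s$, choose $C$ so that its signs agree with the nonzero $s$-signs of the substituted gate inputs of the $b_j$.
Such a set exists near the value of $y$ at the point above, and we let it depend only on these $s$-signs.
An input with $s$-sign zero vanishes identically after the substitution, so $b_j(y)^s=(b_j)_C(y)$.
By~\eqref{eq:bends}, applied with $t^s$ in place of $t$, the contribution of $s$ to $\Lambda$ is
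\[
s_1\cdots s_n\sum_{j:\tau_j=0}c_j\,\bigl|(b_j)_C(y)\bigr|.
\]
The last sum depends only on the $s$-signs of affine functions whose linear parts lie in the span of those of the $y$.
This span is a proper subspace, so the alternating sum vanishes.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBHSY}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff.
Better neural network expressivity: subdividing the simplex.
\emph{STOC}, pages 500--507, 2026.

\bibitem{Baker}
K.~A. Baker.
Free vector lattices.
\emph{Canadian Journal of Mathematics}, 20:58--66, 1968.

\bibitem{BHRSY}
F.~Brunck, C.~Hertrich, K.~Rue\ss{}, J.~Stade, and A.~Yehudayoff.
Two ReLU layers is all you need.
arXiv:2610.28587, 2026.

\bibitem{CCKR}
M.~Chan, E.~Clader, C.~Klivans, and D.~Ross.
Piecewise-exponential functions and Ehrhart fans.
arXiv:2503.22636, 2025.

\bibitem{Eis}
D.~Eisenbud.
\emph{Commutative Algebra with a View Toward Algebraic Geometry}.
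Springer, 1995.

\bibitem{GGM}
J.~M. Gegenfurtner, M.~Grillo, and G.~Mont\'ufar.
The symmetries of three-layer ReLU networks.
arXiv:2605.18319, 2026.

\bibitem{GLR}
J.~E. Grigsby, K.~Lindsey, and D.~Rolnick.
Hidden symmetries of ReLU networks.
\emph{ICML}, 2023.

\bibitem{McM}
P.~McMullen.
The polytope algebra.
\emph{Advances in Mathematics}, 78:76--130, 1989.

\bibitem{Myr}
D.~Myrisiotis.
A hand-checkable proof that two hidden ReLU layers compute the maximum of six numbers.
arXiv:2610.04256, 2026.

\bibitem{PTS}
H.~Petzka, M.~Trimmel, and C.~Sminchisescu.
Notes on the symmetries of 2-layer ReLU-networks.
\emph{Northern Lights Deep Learning Workshop}, 2020.

\bibitem{PL}
M.~Phuong and C.~H. Lampert.
Functional vs.\ parametric equivalence of ReLU networks.
\emph{ICLR}, 2020.

\bibitem{Ram}
P.~Ramakrishnan.
A complete symmetry classification of shallow ReLU networks.
arXiv:2604.14037, 2026.

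\bibitem{Roc}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Ruess}
K.~Rue\ss{}, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun, and M.~Winter.
Shallower ReLU network representations via exact linear algebra.
arXiv:2607.21651, 2026.

\bibitem{VB}
V.~Vla\v{c}i\'c and H.~B\"olcskei.
Affine symmetries and neural network identifiability.
\emph{Advances in Mathematics}, 376, 2021.

\bibitem{WB}
Z.~Wang and A.~Basu.
Representing MAX functions using two-hidden-layer ReLU networks.
arXiv:2608.25221, 2026.

\bibitem{ZB}
Y.~Zhang and H.~B\"olcskei.
Complete identification of deep ReLU networks through {\L}ukasiewicz logic.
arXiv:2602.00266, 2026.

\bibitem{Zim}
J.~P. Zimmermann.
Two hidden layers suffice: the caterpillar net.
arXiv:2610.26795, 2026.

\end{thebibliography}

\end{document}
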